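\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{them}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf Switching Makes the Critical Angle of\\ Approximate Projected Consensus Exponentially Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate projected consensus algorithm of Lou, Shi, Johansson and Hong converges under a summability condition on its angle errors. We ask how large a constant angle error it can tolerate. Consider $n$ nodes, $m$ of which hold one equation each of a nonsingular linear system in $\R^m$, the others being unconstrained. For bounded condition number, constant step sizes and self-weights bounded below, every fixed strongly connected digraph tolerates an angle of order $1/(n\sqrt m)$, however slowly it mixes. This cannot be extended to time-varying graphs. We construct a system of condition number below $11$, and strongly connected graphs on $O(m^2)$ nodes with weights at least $1/4$, such that switching among them makes the states unbounded at an angle exponentially small in $m$. Over all switching networks and all systems of condition number at most $\kappa$, the critical angle is $m^{-1/2}\exp(-(\frac14+o(1))m\log^2\kappa)$ as $\kappa\to1$, up to factors independent of $m$. For a prescribed determinant we find the worst critical angle exactly.
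\end{abstract}

\section{Introduction}

Many distributed estimation and optimization tasks reduce to finding a common point of convex sets, each known to one node of a network. In the projected consensus algorithm \cite{NOP}, the nodes alternate between projecting and averaging. Linear equations form the basic special case, and for them exact projections give exponential convergence over time-varying directed graphs \cite{MLM}.

Lou, Shi, Johansson and Hong \cite{LSJH} allowed the direction of each projection to be wrong by an angle $\theta_k$. They proved convergence on uniformly jointly strongly connected digraphs, without doubly stochastic weights, when $\sum_k\alpha_k^-=\infty$ and $\sum_k\alpha_k^+\theta_k<\infty$. Here $\alpha_k^-$ and $\alpha_k^+$ are the smallest and largest step sizes. For bounded sets and unit steps they also identified $\pi/4$ as the critical angle for boundedness, a value independent of the dimension and the network. The continuous-time analysis in \cite{LHW} uses a similar integrability condition for convergence, and gives error bounds for constant angles. For two sets meeting regularly, alternating projections tolerate a constant angle locally \cite{LLM,KT}. One might therefore hope that a well-conditioned problem on a well-connected network tolerates a moderate constant angle.

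We show that for nonsingular linear systems this hope is justified on fixed graphs and false on switching ones. With constant step sizes, every fixed strongly connected digraph tolerates an inverse polynomial angle (Theorem~\ref{fixed}), although convergence on it can be exponentially slow. With unit steps, so do doubly stochastic switching networks (Proposition~\ref{doubly}). In the generality of \cite{LSJH}, however, an exponentially small angle can cause divergence, even if the network has polynomial size and is strongly connected at every step (Theorem~\ref{switch} and Section~6). We determine the worst critical angle for a given determinant (Theorem~\ref{det}), and its sharp exponent for nearly orthogonal equations (Theorem~\ref{rate}).

The closest earlier results concern the length of paths of \emph{exact} projections. This length is finite for finitely many subspaces of $\R^m$ \cite{GT} and for polyhedral cones \cite{BT}. For hyperplanes, \cite[Theorem 6]{STE} gives a bound of the form $\sqrt{em}/\nu$ in a regularity parameter $\nu$, studies its sharp form, and shows that well-conditioned hyperplanes admit exponentially long paths. Theorem~\ref{det} is a counterpart of that bound for angle errors. We claim no novelty for the factor $\sqrt{em}$ or for the existence of long exact paths. Such paths still converge, whereas our examples use the errors to renew the transient forever, inside a small network in which all nodes project at every step. To our knowledge, these examples, the fixed-graph theorem and the constant $1/4$ in Theorem~\ref{rate} are new.

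Section 2 collects the tools and Section 3 describes the model. Section 4 states and proves the results on fixed and switching graphs. Section 5 treats the dependence of the critical angle on the condition number. Section 6 works out an explicit system, and Section 7 concludes.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced operator norm, $\one$ for the all-ones vector and $\mathbf e_i$ for the standard basis vectors. We put $\sgn 0=1$. For a closed convex set $K$, $P_K$ is the projection onto $K$ and $|x|_K=|x-P_K(x)|$.

A matrix is stochastic if it is nonnegative with unit row sums. An $n\times n$ matrix $B$ acts on $Y=(Y_1,\dots,Y_n)\in(\mathbb C^m)^n$ by $(BY)_i=\sum_jb_{ij}Y_j$. For a probability vector $\mu$, put
$$\|Y\|_\infty=\max_i|Y_i|,\qquad \langle Y,Z\rangle_\mu=\sum_i\mu_i\langle Y_i,Z_i\rangle,\qquad \|Y\|_\mu^2=\langle Y,Y\rangle_\mu.$$
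If $B$ is stochastic and $\mu^TB=\mu^T$, Jensen's inequality gives $\|BY\|_\mu\le\|Y\|_\mu$.

Two classical results are used in Section 5.

\begin{lem}[Hoeffding \cite{Hoe}]\label{hoef}
If a random variable $\xi$ takes values in an interval of length $h$, then $\log\mathbb Ee^\xi\le\mathbb E\xi+h^2/8$.
\end{lem}

\begin{lem}[Rudin--Shapiro \cite{Rud}]\label{rudin}
There are signs $\rho_1,\rho_2,\ldots\in\{-1,1\}$ such that $|\sum_{d=1}^D\rho_d\zeta^d|\le5\sqrt D$ for all $D\ge1$ and $|\zeta|=1$.
\end{lem}

\section{Problem Formulation}

We use the model of \cite{LSJH}, with a constant bound on the angle. Node $i\in\{1,\dots,n\}$ holds a set $X_i\subseteq\R^m$, where $m\ge2$.

\medskip\noindent{\bf A1} {\it (Convexity)} Each $X_i$ is closed and convex, and $X_0=\bigcap_iX_i\ne\emptyset$.

\subsection{Communication Graphs}

At time $k$, node $i$ gives weight $a_{ij}(k)$ to node $j$. The positive entries of $A(k)=[a_{ij}(k)]$ define the graph at that time.

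\medskip\noindent{\bf A2} {\it (Weights)} Every $A(k)$ is stochastic with positive diagonal, and its positive entries are at least $\eta\in(0,1)$.

\medskip\noindent{\bf A3} {\it (Connectivity)} For some $T\ge1$, the union of any $T$ consecutive graphs is strongly connected.

\medskip Let $\Phi(k,s)=A(k)\cdots A(s)$ and $\hat T=(n-1)T$. By \cite[Lemma 4.6 of the arXiv version]{LSJH},
\begin{equation}\label{pos}
\Phi(k,s)_{ij}\ge\eta^{\hat T}\qquad\text{for all }i,j\text{ and }k\ge s+\hat T-1.
\end{equation}
Hence the range of each column of $\Phi(k,s)$ shrinks geometrically in $k$, and $\Phi(k,s)$ converges to a matrix with equal rows.

\subsection{Approximate Projection and the Algorithm}

Fix $\theta\in[0,\pi/2)$ and write $t=\tan\theta$. Node $i$ has a state $x_i(k)$ and transmits an \emph{output} $y_i(k)$:
\begin{equation}\label{alg}
\begin{aligned}
y_i(k)&=(1-\alpha_{i,k})x_i(k)+\alpha_{i,k}\big(P_{X_i}(x_i(k))+w_i(k)\big),\\
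x_i(k+1)&=\sum_ja_{ij}(k)y_j(k).
\end{aligned}
\end{equation}
Here $\alpha_{i,k}\in[0,1]$, and the errors are arbitrary subject to
\begin{equation}\label{err}
w_i(k)\perp x_i(k)-P_{X_i}(x_i(k)),\qquad |w_i(k)|\le t\,|x_i(k)|_{X_i}.
\end{equation}
Thus $P_{X_i}(x_i(k))+w_i(k)$ ranges over the supporting approximate projection of \cite{LSJH}.

\begin{defn}
Global optimal consensus is achieved if, for all initial states and all errors satisfying (\ref{err}), the states converge to a common point of $X_0$.
\end{defn}

\subsection{Linear Equations}

Most of our results concern the following case, in which the solution has been translated to the origin.

\medskip\noindent{\bf LE} {\it (Linear Equations)} $U$ is a nonsingular $m\times m$ matrix with unit rows $u_1,\dots,u_m$, and $n\ge m$. For $i\le m$, $X_i=H_i:=u_i^\perp$. Any further node is \emph{free}: $X_i=\R^m$.

\medskip Let $\sigma$ be the smallest singular value of $U$, and let $\kappa(U)=\|U\|/\sigma$. Note that $\sigma\ge1/\kappa(U)$. After an orthogonal change of coordinates, $U=[u_{ij}]$ is lower triangular with positive diagonal. In these coordinates define
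\begin{equation}\label{s}
s_i=\frac1{u_{ii}}\Big(1+\sum_{j<i}|u_{ij}|s_j\Big),\qquad \ell=\ell(U)=\Big(\sum_{i=1}^ms_i^2\Big)^{1/2}.
\end{equation}
This is forward substitution for $Uz=\one$ with all cancellation removed. In particular $s_i\ge1$ and $\ell\ge|U^{-1}\one|$.

\begin{defn}
The critical angle $\theta_c(U)$ is the supremum of the angles $\theta$ for which, under {\bf LE} and with $\alpha_{i,k}\equiv1$, global optimal consensus is achieved on every network satisfying {\bf A2} and {\bf A3}, whatever $n$, $\eta$ and $T$ are.
\end{defn}

\section{Main Results and Convergence Analysis}

We begin with two settings in which an inverse polynomial angle is safe.

\begin{them}\label{fixed}
Suppose {\bf LE} holds, $\alpha_{i,k}\equiv\alpha_i\in(0,1]$, and $A(k)\equiv A$ is a stochastic matrix with a strongly connected graph and diagonal entries at least $\eta>0$. Global optimal consensus is achieved if
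$$\tan\theta<\frac{\eta\,\sigma}{33\,n\sqrt m}.$$
\end{them}

\begin{pro}\label{doubly}
Suppose {\bf LE}, {\bf A2} and {\bf A3} hold, $\alpha_{i,k}\equiv1$, and every $A(k)$ is doubly stochastic. Global optimal consensus is achieved if $\tan\theta\le\eta\sigma^2/(12mn^2T^2)$.
\end{pro}

\begin{rem}\rm
Proposition~\ref{doubly} is a routine perturbation of a contraction estimate. Theorem~\ref{fixed} cannot be obtained in that way. Its bound does not involve the step sizes or the off-diagonal weights, which can make the exact algorithm arbitrarily slow.
\end{rem}

The next theorem is the obstruction on general networks. Sections 5 and 6 give well-conditioned systems with exponentially large $\ell(U)$.

\begin{them}\label{switch}
Let $U$ be as in {\bf LE} and let $\sin\theta>1/\ell(U)$. There are an integer $n$ and $2m$ weight matrices of size $n$, each strongly connected and satisfying {\bf A2} with $\eta=1/4$, with the following property. From every common nonzero initial state, some sequence of these matrices and some errors satisfying (\ref{err}) make the states of (\ref{alg}) unbounded, with $\alpha_{i,k}\equiv1$. In particular,
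$$\sin\theta_c(U)\le1/\ell(U).$$
If $\tan\theta\ge3/\ell(U)$, one can take $n=O(m\log\ell(U))$, with an absolute constant.
\end{them}

Some positive angle is nevertheless safe on all networks. The function
$$g(\lambda)=\lambda\Big(\frac{m-\lambda}{m-1}\Big)^{m-1}$$
increases from $0$ to $1$ on $[0,1]$, where $\lambda\le g(\lambda)\le e\lambda$. For $\Delta\in(0,1]$, define $\vartheta_m(\Delta)\in(0,\arcsin m^{-1/2}]$ by $g(m\sin^2\vartheta_m(\Delta))=\Delta^2$. Then
\begin{equation}\label{vt}
\frac{\Delta}{\sqrt{em}}\le\sin\vartheta_m(\Delta)\le\frac{\Delta}{\sqrt m}.
\end{equation}

\begin{them}\label{det}
Suppose {\bf A1}--{\bf A3} hold and $\sum_k\alpha_{i,k}=\infty$ for every $i$. Let each $X_i$ be a polyhedron whose defining half-spaces have unit outer normals in a finite set $\mathcal U$. Suppose that every linearly independent subset of $\mathcal U$ spans a parallelepiped of volume at least $\Delta\in(0,1]$.

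(i) Global optimal consensus is achieved if $\tan\theta<\sin\vartheta_m(\Delta)$.

(ii) If each $X_i$ is a hyperplane, a half-space or $\R^m$, then $\theta<\vartheta_m(\Delta)$ suffices.

(iii) The threshold in (ii) is sharp: $\min\{\theta_c(U):|\det U|=\Delta\}=\vartheta_m(\Delta)$.
\end{them}

\subsection{Lemmas}

The first lemma is a resolvent estimate of Ritt type in the maximum norm. Its proof uses the classical derivation of a sector bound from a cycle decomposition (see \cite{KLO}). A restart at the node of largest modulus transfers that bound from a weighted Euclidean norm to the maximum norm, without any loss from small stationary probabilities.

\begin{lem}\label{ritt}
Let $n\ge2$, let $B$ be a stochastic $n\times n$ matrix with $b_{ii}\ge\eta$, and let $R={\rm diag}(R_1,\dots,R_n)$ with symmetric blocks $0\preceq R_i\preceq I$. For $|\zeta|=1$ and $Y\in(\mathbb C^m)^n$,
$$|\zeta-1|\,\|Y\|_\infty\le\frac{32n}{\eta}\,\|(\zeta I-BR)Y\|_\infty.$$
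\end{lem}
Proof. Normalize so that $\|Y\|_\infty=|Y_o|=1$ for some node $o$. Take any $\epsilon>0$ with $\|(\zeta I-BR)Y\|_\infty\le\epsilon$. We show that $|\zeta-1|\le32n\epsilon/\eta$. This is trivial for $\epsilon>1/20$, so assume $\epsilon\le1/20$.

Let $\tilde B=(1-2\epsilon)B+2\epsilon\one\mathbf e_o^T$, let $\mu$ be a stationary probability vector of $\tilde B$, and put $Z=RY$. Then
\begin{equation}\label{five}
\|\zeta Y-\tilde BZ\|_\infty\le5\epsilon.
\end{equation}
The vector $v=(|Y_i|)_i$ satisfies $Bv\ge v-\epsilon\one$. Therefore
$$\mu^Tv=(1-2\epsilon)\mu^TBv+2\epsilon\ge(1-2\epsilon)\mu^Tv+\epsilon,$$
which gives $\|Y\|_\mu\ge\mu^Tv\ge1/2$. By (\ref{five}), $\|Z\|_\mu\ge\|\tilde BZ\|_\mu\ge1/4$. Set
$$h=\frac{\langle Y,Z\rangle_\mu}{\|Z\|_\mu^2},\qquad \omega=\frac{\langle\tilde BZ,Z\rangle_\mu}{\|Z\|_\mu^2}.$$
We have $|\omega|\le1$, and $h\ge1$ because $R\succeq R^2$. Pairing (\ref{five}) with $Z$ gives $|h\zeta-\omega|\le20\epsilon$. Since projection onto the unit disc is nonexpansive,
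\begin{equation}\label{near}
|\zeta-\omega|\le20\epsilon,\qquad 1-|\omega|^2\le40\epsilon.
\end{equation}

The flow $f_{ij}=\mu_i\tilde b_{ij}$ is a circulation, so it is a nonnegative combination of directed cycles of length at most $n$. Moreover,
$$(1-\omega)\|Z\|_\mu^2=\sum_{i,j}f_{ij}\langle Z_i-Z_j,Z_i\rangle.$$
Diagonalizing the cyclic shift shows that a cycle of length $l$ contributes a nonnegative combination of numbers $1-\chi$ with $\chi^l=1$. Each satisfies $|1-\chi|\le(l/2)\operatorname{Re}(1-\chi)$, since $\sin(\pi/l)\ge2/l$ for $l\ge2$. Hence
\begin{equation}\label{sector}
|1-\omega|\le\frac n2\operatorname{Re}(1-\omega)=\frac n4\big(1-|\omega|^2+|1-\omega|^2\big).
\end{equation}

Finally, let $\eta'=0.9\eta$. The matrix $(\tilde B-\eta'I)/(1-\eta')$ is stochastic with stationary vector $\mu$. Thus $\omega=\eta'+(1-\eta')\omega'$ with $|\omega'|\le1$, and
$$|\omega|^2\le1-\eta'(1-\eta')|1-\omega'|^2\le1-\eta'|1-\omega|^2.$$
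With (\ref{near}) and (\ref{sector}), this gives $|1-\omega|\le10n\epsilon(1+1/\eta')\le22n\epsilon/\eta$. So $|\zeta-1|\le22n\epsilon/\eta+20\epsilon\le32n\epsilon/\eta$. \done

The second lemma provides a norm that some approximate projection always expands. Define
$$F(z)=\sum_is_i|z_i|,\qquad\text{so that}\qquad |z|\le F(z)\le\ell|z|.$$
Call $M=I-(u_j+w)u_j^T$, with $w\perp u_j$ and $|w|\le t$, an \emph{admissible projector} of node $j$. The output $y_j=Mx_j$ is allowed by (\ref{alg}) and (\ref{err}) with $\alpha_{j,k}=1$. The map $M$ has range $H_j$, fixes $H_j$, and satisfies $\|M\|\le1+t$.

\begin{lem}\label{expand}
Suppose $\sin\theta>1/\ell$, so that $c:=t\sqrt{\ell^2-1}-1>0$. Put $\delta=\min\{c,1\}/(6\ell^2)$ and $\gamma=\delta^m$. For every $z\ne0$, some node has an admissible projector $M$ with
$$F(Mz)\ge(1+\gamma)F(z).$$
\end{lem}
Proof. Let $F_j=\sum_{i\le j}s_i|z_i|$ and $F_0=0$. Take the least $j\ge1$ with $F_j\ge\delta^{m-j}F(z)$. Then $F_{j-1}\le\delta F_j$. Put $\varsigma=\sgn z_j$ and $r=\langle u_j,z\rangle$. Since $u_{jj}\ge1/s_j$ and $1\le s_i\le\ell$,
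$$\varsigma r\ge u_{jj}|z_j|-\sum_{i<j}|z_i|\ge\frac{(1-\delta)F_j}{\ell^2}-\delta F_j\ge\frac{F_j}{2\ell^2}.$$
Define $v_i=-\varsigma\sgn(u_{ji})s_i$ for $i<j$ and $v_i=\sgn(z_i)s_i$ for $i\ge j$. Then $|v|=\ell$, and (\ref{s}) gives $\langle v,u_j\rangle=\varsigma$. Also $\langle v,\cdot\rangle\le F$ and $\langle v,z\rangle\ge F(z)-2F_{j-1}$. Choose
$$w=-\varsigma t\,\frac{v-\varsigma u_j}{\sqrt{\ell^2-1}}.$$
This vector is orthogonal to $u_j$ and has length $t$, and $\langle v,u_j+w\rangle=-\varsigma c$. Therefore
$$F(Mz)\ge\langle v,z\rangle+c\,\varsigma r\ge F(z)-2\delta F_j+3\delta F_j\ge(1+\delta^m)F(z).$$
\done

The third lemma provides a norm that every projection decreases. It is a path-length bound (compare \cite{STE}) in a form that survives averaging. The construction is modelled on the invariant sets and max-of-quadratics Lyapunov functions used for polyhedral Skorokhod problems \cite{DI,KV}.

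\begin{lem}\label{norm}
Let $\mathcal U$ be as in Theorem~\ref{det} and let $L>1/\sin\vartheta_m(\Delta)$. There is a norm $W$ with the following properties.

(a) $W(w)\le L|w|$ for all $w$, and $W(w)\le\sqrt{L^2-1}\,|w|$ if $w\perp u$ for some $u\in\mathcal U$.

(b) $W(P_X(x)-z)\le W(x-z)-|x|_X$ for every polyhedron $X$ with outer normals in $\mathcal U$, every $z\in X$ and every $x$.
\end{lem}
Proof. Given an ordered independent subset of $\mathcal U$, let $p_j$ be the distance from its $j$th member to the span of the preceding ones, and let $q_j=\sqrt{1-p_j^2}$. Define
$$l_0=0,\qquad c_j=(1+q_jl_{j-1})/p_j,\qquad l_j=(l_{j-1}^2+c_j^2)^{1/2}.$$
For an independent set $S$, let $l_S$ be the largest final value over its orderings.

We first check that $l_S<L$. Extend an ordering's sequence to length $m$ with $p_j=1$. Let $K$ be lower triangular with $K_{jj}=p_j$ and $K_{ji}=-q_jc_i/l_{j-1}$ for $i<j$. Its rows are unit vectors, $\det K\ge\Delta$, and $Kc=\one$. So $K^TK$ has trace $m$ and least eigenvalue at most $m/l_m^2\le1$. The arithmetic-geometric mean inequality, applied to the other eigenvalues, gives $\Delta^2\le g(m/l_m^2)$. Hence $l_m\le1/\sin\vartheta_m(\Delta)<L$.

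Let $\Pi_S$ be the orthogonal projection onto $S^\perp$. Define
$$V(v)=\max_S\big(|\Pi_Sv|^2+l_S^2\big),\qquad \mathcal B=\{v:V(v)\le L^2\},\qquad W(y)=\max_{v\in\mathcal B}\langle v,y\rangle,$$
where $S$ ranges over all independent subsets, including the empty one. The set $\mathcal B$ is a symmetric convex body, so $W$ is a norm. The choices $S=\emptyset$ and $S=\{u\}$ give (a).

Take $v\in\mathcal B$, $u\in\mathcal U$ and $0<a<1$. Put $v'=\Pi_{\{u\}}v+au$, and let $S$ attain $V(v')$. Comparison with the empty set gives $|v'-\Pi_Sv'|\le l_S$. Suppose that $p=|\Pi_Su|>0$, and put $q=\sqrt{1-p^2}$. Then $|\langle v',\Pi_Su\rangle|<1+ql_S$, so
$$|\Pi_Sv'|^2-|\Pi_{S\cup\{u\}}v'|^2<(1+ql_S)^2/p^2\le l_{S\cup\{u\}}^2-l_S^2.$$
This contradicts the choice of $S$. Hence $\Pi_Su=0$, and $V(v')\le V(v)$. Letting $a\to1$ shows that $\Pi_{\{u\}}v+u\in\mathcal B$. Consequently,
\begin{equation}\label{max}
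v\in\mathcal B,\quad \langle v,y\rangle=W(y),\quad\langle u,y\rangle>0\quad\Longrightarrow\quad\langle v,u\rangle\ge1.
\end{equation}

For (b), write $x-P_X(x)=\sum_{u\in J}\lambda_uu$, where $\lambda_u\ge0$ and $J$ is an independent set of normals active at $P_X(x)$. The vector $y=P_X(x)-z$ satisfies $\langle u,y\rangle\ge0$ for $u\in J$. By independence, $y$ is a limit of vectors for which all these inequalities are strict. By (\ref{max}) and compactness, some $v\in\mathcal B$ attaining $W(y)$ has $\langle v,u\rangle\ge1$ for all $u\in J$. Thus
$$W(x-z)\ge\langle v,x-z\rangle\ge W(y)+\sum_{u\in J}\lambda_u\ge W(y)+|x|_X.$$
\done

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{fixed}}

Put $R_i=I-\alpha_iu_iu_i^T$ for $i\le m$, $R_i=I$ for $i>m$, and $f_i(k)=\alpha_iw_i(k)$. Then
\begin{equation}\label{lti}
x(k+1)=A\big(Rx(k)+f(k)\big).
\end{equation}
Let $\pi>0$ be the stationary probability vector of $A$. Define $\bar x=\sum_i\pi_ix_i$ and $\lambda_i=\pi_i\alpha_i\langle u_i,x_i\rangle$ for $i\le m$. Condition (\ref{err}) gives $f_i=0$ for $i>m$, and
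\begin{equation}\label{feedback}
\pi_i|f_i(k)|\le t\,|\lambda_i(k)|,\qquad i\le m.
\end{equation}
We bound the gain from $f$ to $\lambda$ and apply a small-gain argument.

\medskip\noindent(i) \emph{The spectral radius of $AR$ is less than one.} The map $AR$ is nonexpansive in $\|\cdot\|_\infty$, and Lemma~\ref{ritt} excludes all eigenvalues of modulus one other than $1$. If $ARx=x$, then $\|Rx\|_\pi=\|x\|_\pi$, so $x_i\in X_i$ for all $i$ and $Rx=x$. Then $Ax=x$, so all $x_i$ are equal, and $x=0$.

\medskip\noindent(ii) \emph{The gain.} Consider (\ref{lti}) with $x(0)=0$ and any finitely supported input $f$ that vanishes at the free nodes. Write $\hat f(\zeta)=\sum_kf(k)\zeta^{-k}$ for $|\zeta|=1$, and likewise for other sequences. Then $\hat x=A(\zeta I-RA)^{-1}\hat f$.

With respect to $\langle\cdot,\cdot\rangle_\pi$, the adjoint of $RA$ is $BR$, where $b_{ij}=\pi_ja_{ji}/\pi_i$. The matrix $B$ is stochastic and has the same diagonal as $A$. The norm dual to $\|\cdot\|_\infty$ is $\sum_i\pi_i|Y_i|$. Lemma~\ref{ritt}, duality and $\pi^TA=\pi^T$ therefore give
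$$|\zeta-1|\,|\hat{\bar x}(\zeta)|\le\frac{32n}\eta\sum_i\pi_i|\hat f_i(\zeta)|.$$
Averaging (\ref{lti}) with weights $\pi$ gives
$$U^T\lambda(k)=\sum_i\pi_if_i(k)-\big(\bar x(k+1)-\bar x(k)\big).$$
Hence $\sigma|\hat\lambda(\zeta)|\le(33n/\eta)\sum_{i\le m}\pi_i|\hat f_i(\zeta)|$. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}\label{gain}
\sum_k|\lambda(k)|^2\le G^2\sum_k\sum_{i\le m}\pi_i^2|f_i(k)|^2,\qquad G=\frac{33n\sqrt m}{\eta\sigma}.
\end{equation}

\medskip\noindent(iii) \emph{Convergence.} For an actual trajectory, let $\Lambda_K=(\sum_{k\le K}|\lambda(k)|^2)^{1/2}$. Up to time $K$, the trajectory is the sum of the response to $x(0)$ and the response to $f$ truncated at $K$. By (i), the first response contributes at most a constant $C$ to $\Lambda_K$. By (\ref{feedback}) and (\ref{gain}), $\Lambda_K\le C+Gt\Lambda_K$. Since $Gt<1$, the sequence $\lambda$ is square summable. So $f(k)\to0$, and (i) gives $x(k)\to0$. \done

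\subsubsection{Proof of Proposition \ref{doubly}}

First suppose there are no errors. Write $|x|^2=\sum_i|x_i|^2$. Double stochasticity gives
$$D:=|x(k)|^2-|x(k+T)|^2=\sum_{s=k}^{k+T-1}\Big(\sum_i|x_i(s)-y_i(s)|^2+\sum_{i,j}a_{ij}(s)|y_j(s)-x_i(s+1)|^2\Big).$$
Join two of the states and outputs in this sum if their difference occurs with positive weight. By {\bf A2} and {\bf A3}, the resulting graph is connected. It has at most $3nT$ vertices, so any two of them are at squared distance at most $3nTD/\eta$. As $y_j(k)\in H_j$ for $j\le m$, we get $\sigma^2|x_i(k)|^2\le3mnTD/\eta$ for every $i$. Thus
$$|x(k+T)|\le(1-\rho/2)|x(k)|,\qquad\rho=\frac{\eta\sigma^2}{3mn^2T}\le1.$$
Exact steps are nonexpansive, and the error at time $s$ has norm at most $t|x(s)|$. So the errors in one window move $x(k+T)$ by at most $((1+t)^T-1)|x(k)|$. For $tT\le\rho/4$ this is at most $\rho|x(k)|/3$, and each window contracts by the factor $1-\rho/6$. \done

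\subsubsection{Proof of Theorem \ref{switch}}

We build a network that applies the projectors of Lemma~\ref{expand} one after another. Two banks of free nodes take turns. One feeds a stored point to the chosen node while the other records the result.

Let $\beta=1+t$, and let $\tau\ge2$ be the least integer with
\begin{equation}\label{tau}
7\ell\beta^2(\tau+1)2^{-\tau}\le\gamma/2.
\end{equation}
Put $\xi=4\beta2^{-\tau}\le1$. Each bank has $\tau$ nodes, so $n=m+2\tau$. Time is divided into phases of $\tau$ steps. In each phase one bank $a_1,\dots,a_\tau$ is active and the other, $b_1,\dots,b_\tau$, is passive. The roles alternate.

For a phase with chosen node $j\le m$, arrange all nodes in the directed cycle
$$j\to b_1\to\cdots\to b_\tau\to(\text{the other equation nodes, in increasing order})\to a_1\to\cdots\to a_\tau\to j.$$
A passive node $b_i$ gives weight $1/2$ to $j$, weight $1/4$ to itself and weight $1/4$ to $b_{i-1}$, where $b_0=b_\tau$. Every other node gives weight $1/2$ to itself and to its predecessor. This defines $2m$ matrices. Each contains the displayed cycle and satisfies {\bf A2} with $\eta=1/4$.

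We maintain the following property at the first time $k_0$ of each phase.

\medskip\noindent($*$) \emph{For some $z\ne0$, all outputs of the active bank are within $\xi F(z)$ of $z$, and all outputs have norm at most $2\beta F(z)$.}

\medskip It holds at time $0$ if all nodes start at $z$ and project exactly. Assume ($*$), and scale so that $F(z)=1$. Choose $j$ and $M$ by Lemma~\ref{expand}. At times $k_0+1,\dots,k_0+\tau$, node $j$ computes its output with $M$ and all other nodes project exactly.

For $0\le l<\tau$, the output $y_{a_\tau}(k_0+l)$ is a convex combination of the outputs of $a_{\tau-l},\dots,a_\tau$ at time $k_0$. It is therefore within $\xi$ of $z$. Since $y_j(k)\in H_j$, during the phase we have
$$y_j(k+1)=\tfrac12y_j(k)+\tfrac12My_{a_\tau}(k),\qquad |My_{a_\tau}(k)|\le\beta(1+\xi)\le2\beta.$$
It follows that all outputs keep norm at most $2\beta$, and that
$$|y_j(k_0+l)-Mz|\le3\beta2^{-l}+\beta\xi,\qquad 0\le l\le\tau.$$
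The passive nodes obey
$$y_{b_i}(k+1)=\tfrac12y_j(k)+\tfrac14y_{b_i}(k)+\tfrac14y_{b_{i-1}}(k).$$
The diameter of their outputs is at least halved at each step, so it is at most $\xi$ at time $k_0+\tau$. Induction on $l$ also gives
$$|y_{b_i}(k_0+l)-Mz|\le3\beta(l+1)2^{-l}+\beta\xi.$$
Let $z'=y_{b_1}(k_0+\tau)$. By (\ref{tau}),
$$F(z')\ge F(Mz)-\ell|z'-Mz|\ge1+\gamma/2.$$
So ($*$) holds for the next phase with $z'$ in place of $z$. The point $z'$ is the state of a free node, and its $F$-norm grows by a factor at least $1+\gamma/2$ per phase. The states are unbounded.

If $\tan\theta\ge3/\ell$, run the construction with $t=3/\ell$. Since $\ell\ge\sqrt2$, we have $c>1$, $\beta<4$ and $\gamma=(6\ell^2)^{-m}$. Then (\ref{tau}) gives $n=O(m\log\ell)$. \done

\begin{rem}\rm
Let $\sin\theta>1/\ell$. Three variants show which features of the example matter.

(a) \emph{Free nodes are unnecessary if $\eta$ may be small.} Take $n=m$ and $A(k)=(1-m\eta)\one\mathbf e_j^T+\eta\one\one^T$. A common state $z$ becomes the common state $Mz+O(\eta|z|)$. For small $\eta$, $F$ grows by a factor at least $1+\gamma/2$ at each step.

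(b) \emph{Bounded sets do not restore convergence.} In (a), intersect each $H_i$ with the closed unit ball. Nothing changes while $|z|\le1$. When $|z|>1$, use no errors and $\alpha_{i,k}=1/4$, so that the next state has norm at least $|z|/2$. The state never vanishes, and it lies outside the ball infinitely often.

(c) \emph{Theorem~\ref{fixed} needs constant step sizes.} Take $A\equiv\one\one^T/m$. In a phase of $\tau$ steps, give node $j$ step size $1$ and all others step size $\epsilon>0$. A common state $z$ becomes $(I+(M-I)/m)^\tau z+O_\tau(\epsilon|z|)$. As $M^2=M$, this is close enough to $Mz$ for large $\tau$ and small $\epsilon$, and the states again diverge.
\end{rem}

\subsubsection{Proof of Theorem \ref{det}}

Choose $L>1/\sin\vartheta_m(\Delta)$ so that $c:=1-tL>0$ in case (i), or $c:=1-t\sqrt{L^2-1}>0$ in case (ii). Fix $z\in X_0$ and put $d_i(k)=\alpha_{i,k}|x_i(k)|_{X_i}$. Lemma~\ref{norm} and convexity give
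$$W(y_i(k)-z)\le W(x_i(k)-z)-c\,d_i(k).$$
Hence the vector $v(k)=(W(x_i(k)-z))_i$ satisfies
$$0\le v(k+1)\le\Phi(k,0)v(0)-c\sum_{s=0}^k\Phi(k,s)d(s).$$
By (\ref{pos}), $\sum_s\sum_id_i(s)<\infty$. Now $|y_i(s)-x_i(s)|\le d_i(s)/\cos\theta$, and
$$x(k+1)=\Phi(k,0)x(0)+\sum_{s=0}^k\Phi(k,s)\big(y(s)-x(s)\big).$$
By dominated convergence, all states tend to one point $x^*$. If $x^*\notin X_i$, then $\sum_k\alpha_{i,k}=\infty$ forces $\sum_kd_i(k)=\infty$, a contradiction. This proves (i) and (ii).

Under {\bf LE}, every subset of the rows spans volume at least $|\det U|$. So (ii) gives $\theta_c(U)\ge\vartheta_m(|\det U|)$. For equality, let $\lambda=m\sin^2\vartheta_m(\Delta)$. Take the symmetric matrix with eigenvalue $\lambda$ on $\one$ and eigenvalue $(m-\lambda)/(m-1)$ on $\one^\perp$. It has unit diagonal and determinant $\Delta^2$. Write it as $UU^T$ with $U$ its Cholesky factor. Then
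$$\ell(U)^2\ge|U^{-1}\one|^2=m/\lambda,$$
and Theorem~\ref{switch} gives $\theta_c(U)\le\vartheta_m(\Delta)$. \done

\section{Critical Angle Error}

For small $\Delta$, the extremal system just used is nearly singular. We now show that almost orthogonal systems attain the determinant bound too, to leading order in the exponent. Let
$$\theta^*(m,\kappa)=\inf\{\theta_c(U):\ U\text{ as in {\bf LE}},\ \kappa(U)\le\kappa\}.$$

\begin{them}\label{rate}
(i) For all $m\ge2$ and $\kappa\ge1$,
$$\sin\theta^*(m,\kappa)\ge\frac1{\sqrt{em}}\exp\Big(-\frac14\,m\log^2\kappa\Big).$$
(ii) For every $0<c<1/4$ there are $C$ and $\kappa_0>1$ such that, for all $m\ge2$ and $1<\kappa\le\kappa_0$,
$$\sin\theta^*(m,\kappa)\le\frac C{\sqrt m}\exp\big(-c\,m\log^2\kappa\big).$$
\end{them}
Proof. (i) Let $\xi$ be the logarithm of a uniformly chosen eigenvalue of $UU^T$. Then $\mathbb Ee^\xi=1$, and $\xi$ ranges over an interval of length at most $2\log\kappa$. Lemma~\ref{hoef} gives $|\det U|\ge\exp(-m\log^2\kappa/4)$. Apply Theorem~\ref{det} and (\ref{vt}).

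\medskip(ii) We take $U$ close to $I+\epsilon N$, with $N$ strictly lower triangular. To first order, the condition number depends on $\|N+N^T\|$, whereas $\ell(U)$ depends on the absolute values of the entries of $N$. We keep the former small by using anticommuting blocks, and make the latter large by flattening the blocks.

\medskip\noindent\emph{Step 1: parameters.} Fix $\nu\in(0,1/2]$ and an integer $D$ with $e^{-\nu^2D/16}\le\nu^2/2$. For small $\epsilon>0$, choose $b=4^r$ with $\nu^2/4<\epsilon^2b\le\nu^2$. We take $\epsilon$ so small that $D\le2r$ and $D<2^r-1$. Put
$$a=\frac{(1-\nu)\epsilon^2b}4\in\Big[\frac{\nu^2}{32},\frac{\nu^2}4\Big],\qquad c_d=\sqrt a\,e^{-ad}\quad(1\le d\le D).$$
Then $2\sum_dc_d^2\le1$, and
\begin{equation}\label{grow}
\epsilon\sqrt b\sum_{d=1}^Dc_de^{-ad}\ge\epsilon\sqrt{ab}\,\frac{e^{-2a}(1-e^{-2aD})}{2a}\ge\frac{1-\nu^2}{\sqrt{1-\nu}}\ge1.
\end{equation}
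Let $\rho_d$ be the signs of Lemma~\ref{rudin}. For $|\zeta|=1$, summation by parts gives
\begin{equation}\label{abel}
\Big|\sum_{d=1}^D\rho_dc_d^2\zeta^d\Big|\le5\sum_{d=1}^Dc_d^2\big(\sqrt d-\sqrt{d-1}\big)\le5a\int_0^\infty e^{-2ay^2}dy\le4\sqrt a\le2\nu.
\end{equation}

\medskip\noindent\emph{Step 2: a banded operator of norm nearly one.} Index the standard basis of $\R^b$ by $p\in\mathbb F_2^{2r}$, and let $p^{(d)}$ be $p$ with its $d$th bit flipped. Define the Jordan--Wigner matrices
$$\Gamma_d\mathbf e_p=(-1)^{p_1+\dots+p_{d-1}}\rho_d^{\,p_d}\,\mathbf e_{p^{(d)}},\qquad1\le d\le D.$$
They are orthogonal and anticommute pairwise. Also $\Gamma_d^2=\rho_dI$, so $\Gamma_d^T=\rho_d\Gamma_d$. Let $\mathsf S$ be the shift $(\mathsf Sz)_J=z_{J-1}$ on square-summable sequences indexed by $\mathbb Z$. Put
$$N_0=\sum_dc_d\,\mathsf S^d\otimes\Gamma_d,\qquad E=N_0+N_0^T=\sum_dc_d(\mathsf S^d+\rho_d\mathsf S^{-d})\otimes\Gamma_d.$$
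The cross terms in $E^2$ cancel, which leaves
$$E^2=2\sum_dc_d^2\,I+\sum_d\rho_dc_d^2(\mathsf S^{2d}+\mathsf S^{-2d})\otimes I.$$
By (\ref{abel}), $\|E\|^2\le1+4\nu$. So $\|E\|\le1+2\nu$, and clearly $\|N_0\|\le D$.

\medskip\noindent\emph{Step 3: flattening.} We use the standard construction of mutually unbiased bases from quadratic forms (see \cite{CCKS}). Identify $\mathbb F_2^{2r}$ linearly with $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field with $2^r$ elements, and write $p=(p',p'')$. Let $\psi$ generate $\mathbb F^\times$, let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and let $\mathsf W=b^{-1/2}[(-1)^{p\cdot q}]_{p,q}$. For $J\in\mathbb Z$, define
$$Q_J(p)=\operatorname{Tr}(\psi^Jp'p''),\qquad O_J=\mathsf W\,{\rm diag}\big((-1)^{Q_J(p)}\big).$$
Each $O_J$ is orthogonal. Since $Q_J(p^{(d)})-Q_J(p)$ is affine in $p$, every entry of $O_J\Gamma_dO_{J-d}^T$ has the form
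$$\frac1b\sum_{p',p''}(-1)^{\operatorname{Tr}((\psi^J-\psi^{J-d})p'p'')+\phi(p)}$$
with $\phi$ affine. Here $\psi^J\ne\psi^{J-d}$, because $d<2^r-1$. The sum over $p''$ therefore vanishes for all but one $p'$, for which it is $\pm2^r$. So every entry equals $\pm b^{-1/2}$.

Conjugate $N_0$ by ${\rm diag}(O_J)$. Let $N$ be the principal submatrix on $m$ consecutive coordinates, starting with the first coordinate of block $0$. It is strictly lower triangular, with $\|N+N^T\|\le1+2\nu$ and $\|N\|\le D$. Its entries in block $(J,J-d)$ have absolute value $c_d/\sqrt b$.

\medskip\noindent\emph{Step 4: the system.} Obtain $U$ by normalizing the rows of $I+\epsilon N$. These rows have squared norms in $[1,1+\epsilon^2D^2]$, and their Gram matrix is $I+\epsilon(N+N^T)+\epsilon^2NN^T$. Hence, uniformly in $m$,
$$\log\kappa(U)\le(1+2\nu)\epsilon+O_\nu(\epsilon^2)\le(1+3\nu)\epsilon$$
once $\epsilon$ is small in terms of $\nu$.

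By (\ref{s}), $s_i\ge1+\epsilon\sum_{j<i}|N_{ij}|s_j$. We claim that $s_i\ge e^{a(J-D)}$ when $i$ lies in block $J$. This is clear for $J\le D$. For $J>D$, induction and (\ref{grow}) give
$$s_i\ge\epsilon\sqrt b\sum_{d=1}^Dc_de^{a(J-d-D)}\ge e^{a(J-D)}.$$
Since $J\ge i/b-1$ and $a\le1$, we obtain $s_i\ge e^{-D-1}\exp((1-\nu)\epsilon^2i/4)$. At least $\nu m$ indices satisfy $i\ge(1-\nu)m$, so
$$\ell(U)\ge e^{-D-1}\sqrt{\nu m}\,\exp\big((1-\nu)^2\epsilon^2m/4\big).$$
Choose $\nu$ with $(1-\nu)^2\ge4c(1+3\nu)^2$, and set $\epsilon=\log\kappa/(1+3\nu)$. Theorem~\ref{switch} completes the proof. \done

\section{Numerical Example}

We evaluate the bounds on a sparse system. All figures below follow from the theorems, and no simulation is involved. Let $U$ be obtained by normalizing the equations
$$2z_i+2z_{i-1}+z_{i-2}=0,\qquad i=1,\dots,m,\qquad z_0=z_{-1}=0.$$
Before normalization, this is a triangular Toeplitz system with symbol $h(\zeta)=2+2\zeta+\zeta^2$. The roots $-1\pm\mathrm i$ lie outside the closed unit disc, so the inverse is the triangular Toeplitz matrix with symbol $1/h$. Moreover,
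$$|h(e^{\mathrm i\phi})|^2=5+12\cos\phi+8\cos^2\phi\in[1/2,\,25].$$
The row norms lie between $2$ and $3$. Hence $\sigma\ge1/(3\sqrt2)$ and $\kappa(U)<11$ for every $m$.

Recursion (\ref{s}) reads $s_1=1$, $s_2=1+\sqrt2$ and $s_i=\frac32+s_{i-1}+\frac12s_{i-2}$. Let $\lambda=(1+\sqrt3)/2\approx1.366$. Induction gives $\lambda^{i-1}\le s_i\le4\lambda^{i-1}-3$, and so
$$\lambda^{m-1}\le\ell(U)\le6\lambda^{m-1}.$$
Take the $n=O(m^2)$ nodes of Theorem~\ref{switch}, with $\eta=1/4$, $T=1$ and $\alpha_{i,k}\equiv1$. For an absolute constant $c>0$, the three settings compare as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Weights & Behaviour\\
\hline
any fixed matrix & convergence if $\tan\theta\le c\,m^{-5/2}$\\
any doubly stochastic sequence & convergence if $\tan\theta\le c\,m^{-5}$\\
the sequence of Theorem~\ref{switch} & divergence possible if $\tan\theta\ge3\lambda^{1-m}$\\
\hline
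\end{tabular}
\end{center}

For $m=1000$, condition (\ref{tau}) gives $n<2\cdot10^6$. Each of the $2000$ graphs, used alone, tolerates all angle errors up to $10^{-11}$. Switching among them can drive the states to infinity with angle errors below $10^{-134}$.

\section{Conclusions}

For polyhedral sets, the summability condition on the angles in \cite{LSJH} can be replaced by a constant bound that is valid on all uniformly jointly strongly connected networks. Any such bound must be exponentially small in the dimension, even for linear systems whose condition number is a fixed constant arbitrarily close to one. For these systems the loss requires both time variation and unbalanced weights: with unit steps, fixed digraphs and doubly stochastic sequences tolerate inverse polynomial angles. Two quantitative questions remain open, namely the best dependence on $n$ and $\eta$ in Theorem~\ref{fixed} and the exact exponential rate of $\theta^*(m,\kappa)$ at a fixed $\kappa>1$.

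\begin{thebibliography}{99}
\bibitem{LSJH} Y. Lou, G. Shi, K. H. Johansson and Y. Hong, An approximate projected consensus algorithm for computing intersection of convex sets, arXiv:1205.5927. Journal version: Approximate projected consensus for convex intersection computation: convergence analysis and critical error angle, \emph{IEEE Trans. Automat. Control} 59 (2014).
\bibitem{NOP} A. Nedi\'c, A. Ozdaglar and P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, \emph{IEEE Trans. Automat. Control} 55 (2010).
\bibitem{MLM} S. Mou, J. Liu and A. S. Morse, A distributed algorithm for solving a linear algebraic equation, arXiv:1503.00808.
\bibitem{LHW} Y. Lou, Y. Hong and S. Wang, Distributed continuous-time approximate projection protocols for shortest distance optimization problems, arXiv:1503.04904.
\bibitem{LLM} A. S. Lewis, D. R. Luke and J. Malick, Local convergence for alternating and averaged nonconvex projections, arXiv:0709.0109.
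\bibitem{KT} A. Y. Kruger and N. H. Thao, Regularity of collections of sets and convergence of inexact alternating projections, arXiv:1501.04191.
\bibitem{GT} C. S. G\"unt\"urk and N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, 2023.
\bibitem{BT} H. H. Bauschke and T. T. Tung, The G\"unt\"urk--Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002.
\bibitem{STE} \emph{What does straight-through SGD converge to? Rounded activations and quantized weights}, arXiv:2612.41547.
\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{Rud} W. Rudin, Some theorems on Fourier coefficients, \emph{Proc. Amer. Math. Soc.} 10 (1959).
\bibitem{KLO} T. Komorowski, C. Landim and S. Olla, \emph{Fluctuations in Markov Processes}, Springer, 2012.
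\bibitem{DI} P. Dupuis and H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, \emph{Stochastics Stochastics Rep.} 35 (1991).
\bibitem{KV} P. Krej\v c\'\i\ and A. Vladimirov, Lipschitz continuity of polyhedral Skorokhod maps, \emph{Z. Anal. Anwend.} 20 (2001).
\bibitem{CCKS} A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, \emph{Proc. London Math. Soc.} 75 (1997).
\end{thebibliography}

\end{document}
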